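\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\FS}{\mathrm{FS}}
\newcommand{\MPR}{\mathrm{MPR}}

\begin{document}

\title{On Incentivizing Block Relay in Bitcoin:\\ A Sharp Threshold for Tie-Breaking Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bitcoin expects miners to forward the blocks of their competitors but pays them nothing for it.
Maeda, Sakurai, Nakai, and Shudo showed that such relaying can only lower a miner's reward under the first-seen, random, and last-generated tie-breaking rules.
This paper determines how far any tie-breaking rule can improve on that result.
We use their first-order reward model, with a fixed set of identifiable miners who mine on their own blocks in a tie.
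The answer depends on the stretch $s$, the factor by which unrelayed delays may violate the triangle inequality.
For $s\leq2$, we construct a rule that makes relaying a dominant strategy for every hashrate distribution.
For each $s>2$, there is a network in which some miner strictly prefers not to relay under every rule.
When $n$ miners each choose whether to relay, the best achievable price of anarchy for the fork rate is $1$ for $s<2$ and at least $(n-1)^{\log_2s}$ for $s>2$.
The latter bound is tight within a factor of $s$, and exactly tight when $n-1$ is a power of two.
For symmetric delays, the new rule needs only counts of past blocks and forks.
In that case, with $s\leq2$ and the other miners' relay choices fixed, no history-dependent forwarding strategy gains more than a second-order amount in the long run of the Poisson mining process.
\end{abstract}

\begin{IEEEkeywords}
Bitcoin, block relay, tie-breaking rules, dominant strategies, price of anarchy
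\end{IEEEkeywords}

\section{Introduction}

Bitcoin~\cite{nakamoto} has no operator who could order miners to perform the tasks on which it depends.
A task can be relied upon only if it serves the miner who performs it.

This paper concerns one such task, the forwarding of blocks generated by other miners.
Forwarding prevents forks, but the forks it prevents are those between the forwarder's competitors.
Maeda et al.~\cite{maeda} made this conflict precise for the first-seen, random, and last-generated rules.
Under each of them, a miner gains by refusing to relay whenever its relaying would shorten a delay.
Their result leaves open whether the fault lies with these three rules or with tie-breaking in general.

Ties are rare, so they may seem too weak an instrument.
However, the gain from refusing to relay also comes from forks, and the two effects have the same order.
Refusal also leaves evidence.
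If miner $i$ relays, a block travels from $j$ to $k$ at least as fast as it would through $i$.
If $j$ and $k$ fork more often than this allows, the other miners can respond by deciding ties against $i$.

We determine how much this response can achieve.
A network has \emph{stretch at most $s$} if the unrelayed delay between two miners never exceeds $s$ times the delay through a third.
Stretch $1$ makes relaying useless, whereas at stretch $2$ relaying can already reduce a delay by a factor of $n-1$ among $n$ miners.
Throughout, the miners are fixed, each block identifies its producer, and a producer mines on its own block in a tie.
Except in Theorem~\ref{thm:poisson}, rewards are those of the first-order model of~\cite{maeda}.

\paragraph*{Contributions}

\begin{itemize}
\item We construct the \emph{triangle rule}, which makes relaying dominant at stretch at most $2$, even for a majority miner (Theorem~\ref{thm:dominant}).
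Below stretch $2$, every equilibrium of the relay game has the same delays as full relay.
A variant that uses one-way delays covers asymmetric networks.
For symmetric networks of stretch at most $2$, we also find exactly when adding uniform inbound and outbound delays makes a deviation from full relay profitable (Theorem~\ref{thm:joint}).

\item For symmetric networks, we implement the rule with block and fork counts.
At stretch at most $2$, with the other miners' relay choices fixed, it limits the long-run gain of every forwarding strategy to second order in the Poisson mining process (Theorem~\ref{thm:poisson}).
A rule that examines only the two competing blocks cannot remove the first-order gain.

\item We prove that the constant $2$ is optimal for every hashrate distribution on at least three miners, even among rules that are told who relays (Theorem~\ref{thm:star}).
Above $2$, when miners choose between relaying and not relaying, the price of anarchy of every rule is within a factor of $s$ of the largest possible (Theorem~\ref{thm:poa}).
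\end{itemize}

\section{Bitcoin}

A miner extends a longest chain known to it and is rewarded for those of its blocks that remain on the main chain.
Difficulty adjustment fixes the long-run growth rate of that chain, so revenue is determined by the miner's share of it.

A fork arises when two miners each generate a block before receiving the other's.
We call these two miners the \emph{producers} and all other miners the \emph{bystanders}.
A tie-breaking rule tells a bystander which block to extend.
It keeps the earlier arrival under the first-seen rule, tosses a fair coin under the random rule~\cite{eyal}, and takes the more recently generated block under the last-generated rule~\cite{heilman}.
The next block normally settles the fork, and the losing block becomes stale.
Changing the tie-breaking rule does not affect which blocks are valid or what they pay.

\section{Related Work}

The closest work is that of Maeda et al.~\cite{maeda}, which builds on the reward model of Sakurai and Shudo~\cite{sakurai}.
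We take from it the first-order reward expression, the relay game, and the uniform inbound- and outbound-delay strategies.
It assumes a triangle inequality in order to analyze the first-seen rule, whereas we use violations of that inequality to identify miners who do not relay.
Earlier studies found that a miner can gain from lower connectivity~\cite{mao} or from sending its own blocks slowly~\cite{lu}.

Previous mechanisms for forwarding use payments.
Babaioff et al.~\cite{babaioff} and Ersoy et al.~\cite{ersoy} reward the nodes on a transaction's propagation path, and Abraham et al.~\cite{solidus} also reward the propagation of blocks.
These mechanisms authenticate paths and change how rewards are paid.
Some of them resist Sybil identities, which our model excludes.
Ersoy et al.\ also prove an impossibility result for Sybil-proof fee sharing in $1$-connected networks.
We know of no earlier tie-breaking rule that makes block relay rational, and of no earlier bound on relay incentives that covers all such rules.

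Several of our ingredients are standard elsewhere.
Valuing a node by the detour that its absence forces is the principle of marginal-contribution pricing for routing~\cite{nisan,feigenbaum}.
Responding in one period to statistics from the preceding period follows Radner's review strategies~\cite{radner}.
Our stretch condition is the parametrized triangle inequality~\cite{andreae}, and the price of anarchy originates in~\cite{koutsoupias}.

\section{Model}

Let $V$ be a set of $n\geq3$ miners with hashrate shares $\alpha_i>0$ that sum to $1$.
Let $T$ be the mean block interval.
If miner $i$ obtains a share $r_i$ of the main chain, its mining profit rate is $\MPR(i)=(r_i-\alpha_i)/\alpha_i$.

A block generated by $j$ reaches $k$ after a delay $T_{jk}$, where $T_{jj}=0$.
For a delay matrix $\bT=(T_{jk})$, define
\begin{align*}
D_{jk}&:=T_{jk}+T_{kj}, &
U_i^{jk}&:=D_{ij}+D_{ik},
\end{align*}
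and $\bar f:=\sum_{j,k}\alpha_j\alpha_kT_{jk}$.
To first order, the fork rate is $\bar f/T$.
We write $(x)_+:=\max\{x,0\}$ and compare matrices entrywise.

\paragraph*{The relay game}

For $j\neq k$, the \emph{base delay} $\ell_{jk}>0$ is the time that a block sent by $j$ needs to reach $k$ without help from another miner.
The block may use a direct link or pass through non-mining nodes.
Except in Proposition~\ref{prop:asym}, we assume $\ell_{jk}=\ell_{kj}$.

Every miner sends its own blocks to all others immediately.
In the \emph{relay game}, each miner chooses between forwarding all other blocks immediately and forwarding none.
If $R$ is the set of relaying miners, the delay $T^R_{jk}$ is the least length of a path from $j$ to $k$ whose interior vertices lie in $R$.

We also consider a miner $i\in R$ that delays or omits forwarding depending on the source and the recipient.
Any such \emph{partial relay} yields a matrix $\bT'$ with
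\begin{align}
\bT^R\leq\bT'\leq\bT^{R\setminus\{i\}}.
\label{eq:between}
\end{align}

\paragraph*{Tie-breaking rules}

Suppose that $j$ generates a block at time $x$ relative to a block of $i$.
The blocks compete when $-T_{ji}<x<T_{ij}$, an interval of length $D_{ij}$.
Let $\lambda_{ijk}$ be the integral, over this interval, of the probability that bystander $k$ chooses the block of $j$.
Thus $\lambda_{ijk}$ measures the forks against $j$ in which $i$ loses the support of $k$, and
\begin{align}
0\leq\lambda_{ijk}\leq D_{ij},
\qquad
\lambda_{ijk}+\lambda_{jik}=D_{ij}.
\label{eq:rule}
\end{align}

In our lower bounds, a \emph{rule} is any choice of numbers satisfying \eqref{eq:rule}.
The choice may depend on the base delays, the hashrates, and the strategies of all miners.

Under the first-seen rule, $k$ chooses $j$ when $x+T_{jk}<T_{ik}$.
Hence
\begin{align}
\lambda^{\FS}_{ijk}=\min\bigl\{D_{ij},\,(T_{ji}+T_{ik}-T_{jk})_+\bigr\}.
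\label{eq:fs}
\end{align}
The random rule has $\lambda_{ijk}=D_{ij}/2$, and the last-generated rule has $\lambda_{ijk}=T_{ij}$.

\section{Analytical Expressions for Relay Incentives}

This section states the assumptions, splits the reward into terms that involve at most three miners, and describes what changes when one miner stops relaying.

\subsection{Assumptions}

\paragraph*{Cond.~A: Small delays}

As in~\cite{maeda}, delays are small relative to $T$, and we retain only first-order terms.
We write $\MPR(i)=M_i/T$ and take $M_i$ as the utility of miner $i$.

\paragraph*{Cond.~B$_s$: Bounded stretch}

For $s\geq1$, the network has stretch at most $s$ if
\begin{align}
\ell_{jk}\leq s\,(\ell_{ji}+\ell_{ik})
\quad\text{for all distinct }i,j,k.
\label{eq:stretch}
\end{align}
The case $s=1$ is the triangle inequality, which is Cond.~B of~\cite{maeda} applied to the base delays.

\subsection{Analytical Expressions}

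Let $W_{ij}$ be the probability that $i$ wins a fork against $j$ in which $i$ generated its block first.
The common first-order expression in the appendix of~\cite{maeda}, which does not use the triangle inequality, is equivalent to
\begin{align}
M_i&=\bar f-L_i,\label{eq:master}\\
L_i&:=\sum_{j\neq i}\alpha_j\bigl(T_{ij}(1-W_{ij})+T_{ji}W_{ji}\bigr).\nonumber
\end{align}
Here $L_i/T$ is the stale rate of miner $i$, and $\bar f/T$ is that of the whole network.

Below, a sum over $\{j,k\}$ ranges over unordered pairs of distinct miners other than $i$.

\begin{lemma}\label{lem:triples}
Let $X_i^{jk}:=D_{jk}-\lambda_{ijk}-\lambda_{ikj}$.
Under every rule,
\begin{align}
M_i=\sum_{j\neq i}\alpha_j(\alpha_i-\alpha_j)D_{ij}
+\sum_{\{j,k\}}\alpha_j\alpha_kX_i^{jk},
\label{eq:triples}
\end{align}
and $\sum_i\alpha_iM_i=0$.
\end{lemma}

\begin{proof}
Miner $i$ loses a fork against $j$ when the next block comes from $j$ or from a bystander that chose $j$.
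Therefore
\begin{align}
L_i=\sum_{j\neq i}\alpha_j\Bigl(\alpha_jD_{ij}+\sum_{k\neq i,j}\alpha_k\lambda_{ijk}\Bigr).
\label{eq:loss}
\end{align}
Subtracting this from
$\bar f=\alpha_i\sum_{j\neq i}\alpha_jD_{ij}+\sum_{\{j,k\}}\alpha_j\alpha_kD_{jk}$
gives \eqref{eq:triples}.
In $\sum_i\alpha_iM_i$, the two-miner terms cancel by antisymmetry.
The three-miner terms cancel because \eqref{eq:rule} gives $X_i^{jk}+X_j^{ik}+X_k^{ij}=0$.
\end{proof}

The choices that $i$ makes as a bystander do not appear in \eqref{eq:triples}.
Following a rule therefore costs a bystander nothing at first order.

\subsection{The Effect of One Miner's Relay}

Fix $R$ and $i\in R$, and write $\bT=\bT^R$ and $\bT^-=\bT^{R\setminus\{i\}}$.
We call $i$ \emph{pivotal} for $(j,k)$ if $T^-_{jk}>T_{jk}$.

\begin{lemma}\label{lem:paths}
For distinct $j,k\neq i$, the following hold, whether or not the base delays are symmetric.
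\begin{enumerate}
\item[(a)] $T^-_{ij}=T_{ij}$ and $T^-_{ji}=T_{ji}$.
\item[(b)] $T_{jk}=\min\{T^-_{jk},\,T_{ji}+T_{ik}\}$.
\item[(c)] At stretch at most $s$, $T^-_{jk}\leq s(T_{ji}+T_{ik})$.
\end{enumerate}
\end{lemma}

\begin{proof}
A path that starts or ends at $i$ does not have $i$ in its interior, which gives (a).
A path from $j$ to $k$ either avoids $i$ or splits at $i$, and paths into and out of $i$ can be joined because $i\in R$.
This gives (b).

For (c), take shortest admissible paths from $j$ to $i$ and from $i$ to $k$.
Let $u$ precede $i$ on the first, and let $w$ follow $i$ on the second.
Replace the links $ui$ and $iw$ by $uw$, or delete them if $u=w$.
By \eqref{eq:stretch}, the total length is multiplied by at most $s$.
The resulting walk contains a path from $j$ to $k$ with interior in $R\setminus\{i\}$.
\end{proof}

Now let $\bT'$ satisfy \eqref{eq:between}, and put $v_{jk}:=D'_{jk}-D_{jk}\geq0$.
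By (a), $\bT'$ and $\bT$ agree in row $i$ and column $i$.
If $T'_{jk}>T_{jk}$, then $T_{jk}=T_{ji}+T_{ik}$ by (b), so \eqref{eq:fs} vanishes for both matrices.
Thus, in all cases,
\begin{align}
\lambda^{\FS}_{ijk}(\bT')=\lambda^{\FS}_{ijk}(\bT).
\label{eq:fs-same}
\end{align}
The values $\lambda_{ijk}$ of the random and last-generated rules are also unchanged.
Under all three rules, therefore,
\begin{align}
M_i(\bT')-M_i(\bT)=\sum_{\{j,k\}}\alpha_j\alpha_kv_{jk}\geq0.
\label{eq:old-gain}
\end{align}
This recovers the negative result of~\cite{maeda}.
The first-seen coefficient given there is $2\alpha_j\alpha_k$, which applies while the triangle inequality holds.
In a shortest-path network, any effective refusal to relay violates that inequality, and the coefficient becomes $\alpha_j\alpha_k$.

\section{Incentives for Block Relay}

We now define a rule that cancels the gain \eqref{eq:old-gain}.
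Fix a constant $\kappa>1$, and let
\begin{align}
q_i^{jk}:=\min\biggl\{1,\ \kappa\Bigl(\frac{D_{jk}}{D_{ij}+D_{ik}}-1\Bigr)_+\biggr\}.
\label{eq:q}
\end{align}
Under the \emph{triangle rule}, a bystander $k$ that receives the block of $i$ and then a competing block of $j$ switches to the latter with probability $q_i^{jk}$.
Equivalently,
\begin{align}
\lambda_{ijk}=q_i^{jk}\bigl(D_{ij}-\lambda^{\FS}_{ijk}\bigr)
+\bigl(1-q_j^{ik}\bigr)\lambda^{\FS}_{ijk}.
\label{eq:triangle}
\end{align}

The rule coincides with the first-seen rule whenever the realized delays satisfy the triangle inequality.
It does not use the base delays, the stretch, or the set $R$.
Section~\ref{sec:strategic} shows how to obtain the ratio in \eqref{eq:q} by counting forks.

\subsection{Relay Delay}

\begin{theorem}\label{thm:dominant}
Suppose that the base delays are symmetric with stretch at most $s\leq2$.
Under the triangle rule, the following hold for every hashrate distribution.
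\begin{enumerate}
\item[(a)] For every $R$, every $i\in R$, and every $\bT'$ satisfying \eqref{eq:between}, we have $M_i(\bT')\leq M_i(\bT^R)$.
In particular, relaying is a weakly dominant strategy.
\item[(b)] If $s<2$, the inequality is strict unless $\bT'=\bT^R$.
\item[(c)] If $s<2$, every pure or mixed Nash equilibrium of the relay game has $\bT^R=\bT^V$ with probability one.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\bT=\bT^R$.
The first sum in \eqref{eq:triples} is the same for $\bT$ and $\bT'$.
The term $X_i^{jk}$ depends only on the six delays among $i,j,k$, so it is unchanged when $v_{jk}=0$.

Suppose that $v_{jk}>0$.
Since $\bT$ and $\bT^-$ are symmetric, $i$ is pivotal for both $(j,k)$ and $(k,j)$.
Lemma~\ref{lem:paths}(b) gives $D_{jk}=U_i^{jk}$.
It also shows that $\lambda^{\FS}_{ijk}=\lambda^{\FS}_{ikj}=0$ for both $\bT$ and $\bT'$.
By \eqref{eq:triangle},
\[
\lambda_{ijk}+\lambda_{ikj}=q_i^{jk}U_i^{jk}.
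\]
This equals $0$ for $\bT$ and $\min\{U_i^{jk},\kappa v_{jk}\}$ for $\bT'$.
Hence
\begin{align}
&M_i(\bT')-M_i(\bT)\nonumber\\
&\quad=\sum_{\{j,k\}}\alpha_j\alpha_k
\bigl(v_{jk}-\min\{U_i^{jk},\kappa v_{jk}\}\bigr).
\label{eq:new-gain}
\end{align}
Lemma~\ref{lem:paths}(c) gives $v_{jk}\leq(s-1)U_i^{jk}$.
Every summand is therefore nonpositive, and it is negative if $s<2$ and $v_{jk}>0$.
This proves (a) and (b).

For (c), switching to relaying never hurts miner $i$, and it strictly helps whenever $\bT^R\neq\bT^{R\cup\{i\}}$.
In equilibrium, these two matrices thus agree for every $i$ with probability one.
By Lemma~\ref{lem:paths}(b), $\bT^R$ then satisfies the triangle inequality.
Since $T^R_{jk}\leq\ell_{jk}$ for every link, summing along a shortest path gives $\bT^R\leq\bT^V$.
The reverse inequality always holds.
\end{proof}

The matrix $\bT^V$ satisfies the triangle inequality.
In the equilibria of part (c), no bystander switches, and each miner earns exactly its first-seen reward under full relay.

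\subsection{Asymmetric Base Delays}

If the one-way delays are available to the rule, symmetry is unnecessary.
Define
\begin{align*}
G_i^{jk}&:=(T_{jk}-T_{ji}-T_{ik})_++(T_{kj}-T_{ki}-T_{ij})_+,\\
A_i^{jk}&:=U_i^{jk}-\lambda^{\FS}_{ijk}-\lambda^{\FS}_{ikj}.
\end{align*}
The \emph{directed triangle rule} uses $q_i^{jk}:=\min\{1,\kappa G_i^{jk}/A_i^{jk}\}$ in \eqref{eq:triangle}, with $q_i^{jk}:=0$ if $G_i^{jk}=0$.
By \eqref{eq:fs}, $G_i^{jk}>0$ implies $A_i^{jk}>0$.

\begin{proposition}\label{prop:asym}
Under the directed triangle rule, Theorem~\ref{thm:dominant} holds without the symmetry assumption.
\end{proposition}

\begin{proof}
Fix a pair with $v:=v_{jk}>0$, labeled so that $T'_{jk}>T_{jk}$.
Then $T_{jk}=T_{ji}+T_{ik}$ and $\lambda^{\FS}_{ijk}=0$.
By Lemma~\ref{lem:paths}(b), $G_i^{jk}$ rises from $0$ to $v$.
By \eqref{eq:fs-same}, $A:=A_i^{jk}$ is unchanged.
For both matrices,
\begin{align}
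\lambda_{ijk}+\lambda_{ikj}=q_i^{jk}A+\bigl(1-q_k^{ij}\bigr)\lambda^{\FS}_{ikj}.
\label{eq:asym}
\end{align}
We claim that the last term is unchanged and that $v\leq(s-1)A$.

If $T'_{kj}>T_{kj}$ as well, then $\lambda^{\FS}_{ikj}=0$ and $A=U_i^{jk}$.
The claim follows from Lemma~\ref{lem:paths}(c).

Otherwise, $T_{jk}$ is the only delay in the triple that changes, and it is at least $T_{ji}$ throughout.
It enters $G_k^{ij}$ only through $(T_{ji}-T_{jk}-T_{ki})_+=0$.
It enters $A_k^{ij}$ only through
\[
D_{kj}-\lambda^{\FS}_{kji}=\min\bigl\{D_{kj},(T_{kj}+T_{ji}-T_{ki})_+\bigr\},
\]
where the second argument attains the minimum.
Hence $q_k^{ij}$ is unchanged.
Moreover, $\lambda^{\FS}_{ikj}\leq T_{ki}+T_{ij}$ gives $A\geq T_{ji}+T_{ik}$, and Lemma~\ref{lem:paths}(c) gives $v\leq(s-1)(T_{ji}+T_{ik})$.
This proves the claim.

By \eqref{eq:asym}, $X_i^{jk}$ changes by $v-\min\{A,\kappa v\}$.
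The proof now ends as for Theorem~\ref{thm:dominant}.
\end{proof}

\subsection{Inbound and Outbound Delays}

A miner could conceal slow relaying by increasing its own delays, which enlarges the denominator in \eqref{eq:q}.
We therefore combine partial relay with the two uniform strategies of~\cite{maeda}.
In a \emph{combined deviation}, miner $i$ adopts every other miner's block $d^{\mathrm{in}}\geq0$ late, sends its own blocks $d^{\mathrm{out}}\geq0$ late, and uses any partial relay.

For $R=V$, let $\beta_i$ be the sum of $\alpha_j\alpha_k$ over the ordered pairs $(j,k)$ for which $i$ is pivotal.

\begin{theorem}\label{thm:joint}
Suppose that the base delays are symmetric with stretch at most $2$, and that all other miners send, adopt, and relay blocks promptly.
Under the triangle rule, miner $i$ has no profitable combined deviation if and only if
\begin{align}
2\beta_i\leq(1-\alpha_i)(1-2\alpha_i).
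\label{eq:joint}
\end{align}
If \eqref{eq:joint} fails, $i$ has a profitable combined deviation under every rule that agrees with the first-seen rule on matrices satisfying the triangle inequality.
\end{theorem}

\begin{proof}
Let $\bT=\bT^V$ and $d:=d^{\mathrm{in}}+d^{\mathrm{out}}$, and use primes for values after the deviation.
Then $D'_{ij}=D_{ij}+d$ and $T_{jk}\leq T'_{jk}\leq T^-_{jk}$ for $j,k\neq i$.
It follows that $D'_{ik}\leq D'_{ij}+D'_{jk}$, so every $q_j^{ik}$ remains zero.

If $i$ is not pivotal for $(j,k)$, then $q_i^{jk}$ also remains zero.
By \eqref{eq:fs} and the triangle inequality for $\bT$, both $\lambda_{ijk}$ and $\lambda_{ikj}$ rise by $d$.
Thus $X_i^{jk}$ falls by $2d$.

If $i$ is pivotal, put $U:=U_i^{jk}=D_{jk}$ and $v:=D'_{jk}-D_{jk}\leq U$.
The sum $\lambda_{ijk}+\lambda_{ikj}$ is initially zero.
By \eqref{eq:triangle}, after the deviation it is at least
\[
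\min\{U+2d,\ \kappa(v-2d)_+\}\geq v-2d.
\]
Thus $X_i^{jk}$ rises by at most $2d$.

The pairs $\{j,k\}$ have total weight $\frac12\bigl((1-\alpha_i)^2-\sum_{j\neq i}\alpha_j^2\bigr)$, of which the pivotal pairs account for $\beta_i/2$.
Substitution into \eqref{eq:triples} gives
\begin{align}
M'_i-M_i\leq d\bigl(2\beta_i-(1-\alpha_i)(1-2\alpha_i)\bigr).
\label{eq:joint-gain}
\end{align}
This proves sufficiency.

Conversely, let $i$ both adopt and forward every block $d$ late, where $0<d\leq T^-_{jk}-T_{jk}$ for all pivotal pairs.
The new delays are the shortest-path distances after every link into $i$ is lengthened by $d$.
They satisfy the triangle inequality, so the first-seen rule applies.
Each pivotal pair has $v=2d$ and $\lambda_{ijk}=\lambda_{ikj}=0$.
Hence \eqref{eq:joint-gain} holds with equality.
\end{proof}

For $\beta_i=0$, condition \eqref{eq:joint} is the majority threshold of~\cite{maeda}.

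Theorem~\ref{thm:joint} does not cover inbound delays that depend on the source of a block.
Such a delay can be indistinguishable from another miner's refusal to relay, and this limits every rule of the present kind.

\begin{proposition}\label{prop:selective}
Consider a rule that depends only on the hashrates and realized delays, and that agrees with the first-seen rule when these delays satisfy the triangle inequality.
Let $s>1$ and $V=\{i,j,k\}$ with $\alpha_k>\alpha_j$.
There is a symmetric network of stretch at most $s$ in which, starting from full relay, either $i$ gains by not forwarding the blocks of $j$, or $k$ gains by adopting them late.
\end{proposition}

\begin{proof}
Take $\ell_{ij}=\eta$, $\ell_{ik}=1$, and $\ell_{jk}=s(1+\eta)$.
Under full relay, $\lambda_{jik}\leq D_{ij}=2\eta$ and $\lambda_{jki}=2\eta$.
Either deviation can raise $T_{jk}$ by $v:=(s-1)(1+\eta)$ while leaving all other delays fixed.
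The two deviations then give the same rewards.
By \eqref{eq:triples}, $M_j$ changes by at most
\[
\alpha_k(\alpha_j-\alpha_k)v+4\alpha_i\alpha_k\eta,
\]
which is negative for small $\eta$.
Since $\sum_a\alpha_aM_a=0$, either $M_i$ or $M_k$ increases.
\end{proof}

\section{Strategic Block Relay}
\label{sec:strategic}

So far the rule has had access to the realized delays, and strategies have been constant in time.
For symmetric networks and forwarding deviations, this section removes both simplifications.

\subsection{A Rule Based on Fork Counts}

Divide the block heights into consecutive \emph{epochs}, where epoch $e$ contains $e$ heights.
Let $b_j(e)$ be the number of blocks of miner $j$ at these heights.
Let $N_{jk}(e)$ be the number of these heights at which both $j$ and $k$ have a block.
For ties in epoch $e+1$, the \emph{counting rule} replaces the ratio in \eqref{eq:q} by
\begin{align}
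\frac{b_i(e)N_{jk}(e)}{b_k(e)N_{ij}(e)+b_j(e)N_{ik}(e)}.
\label{eq:count}
\end{align}
It uses $0$ in the first epoch and whenever the denominator vanishes.
Forks between $j$ and $k$ occur at a rate approximately proportional to $\alpha_j\alpha_kD_{jk}$, so the hashrates cancel in \eqref{eq:count}.
Each miner can compute this ratio from the blocks it has received, without timestamps or path information.

We analyze the rule in the following \emph{Poisson mining process}.
Blocks are generated at rate $1/T$, with producers drawn independently according to the hashrates.
Each miner sends its own blocks immediately and extends a highest block that it has received together with all its ancestors.
A producer keeps its own block in a tie, and bystanders use the counting rule.
Ties among three or more blocks may be broken arbitrarily.

A \emph{forwarding strategy} decides when and to whom a miner forwards each block of another miner that it has received.
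It may be randomized and may depend on the entire past of the system.
Let $\MPR_t(i)$ be the mining profit rate of $i$ on a longest chain at time $t$.

\begin{theorem}\label{thm:poisson}
Fix the hashrates, $\kappa$, and symmetric base delays of stretch at most $2$.
There are constants $C$ and $T_0$, depending only on these data, such that the following holds for $T\geq T_0$.
Let $i\in R$, and suppose that the other miners in $R$ relay every block and those outside $R$ relay none.
For every forwarding strategy of $i$, almost surely
\[
\limsup_{t\to\infty}\MPR_t(i)\leq\frac{M_i(\bT^R)}{T}+\frac{C}{T^2},
\]
where $M_i$ is the utility under the triangle rule.
If $i$ relays every block immediately, then almost surely
\[
\liminf_{t\to\infty}\MPR_t(i)\geq\frac{M_i(\bT^R)}{T}-\frac{C}{T^2}.
\]
\end{theorem}

The proof is in the appendix.
It offsets the gain from each epoch against the ties lost in the next one.

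\subsection{Rules without Memory}

Call a rule \emph{memoryless} if its decisions in a fork depend only on the base delays, the hashrates, and how the two competing blocks were generated and transmitted.
Such a rule may know the exact timing and routes of both blocks.

\begin{proposition}\label{prop:memoryless}
Under every memoryless rule, a relaying miner that is pivotal for some pair has a forwarding strategy with a positive first-order gain.
\end{proposition}

\begin{proof}
Let $i$ forward a block only if it has already generated a block of the same height.
In a fork involving $i$, miner $i$ generates its block before receiving the competitor's.
Both blocks therefore propagate exactly as when $i$ always relays, and $L_i$ is unchanged.
In a fork between two other miners, $i$ forwards neither block.
Hence $\bar f$ rises to its value at $\bT^-$.
By \eqref{eq:master}, the gain is $\sum_{\{j,k\}}\alpha_j\alpha_k(D^-_{jk}-D_{jk})>0$.
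\end{proof}

\section{Design Limits of Tie-Breaking Rules}

We now consider arbitrary rules.
The most that a rule can do is to give miner $i$ the support of every bystander when it relays, and of none when it does not.
Formally, $\lambda_{ijk}+\lambda_{ikj}$ always lies in $[0,U_i^{jk}]$.
By Lemmas~\ref{lem:triples} and~\ref{lem:paths}(a), the gain of $i$ from ceasing to relay is therefore at least
\begin{align}
\sum_{\{j,k\}}\alpha_j\alpha_k\bigl(D^-_{jk}-D_{jk}-U_i^{jk}\bigr)
\label{eq:universal}
\end{align}
under every rule.

\subsection{The Stretch Threshold}

\begin{theorem}\label{thm:star}
Fix $s>2$, a hashrate distribution on $n\geq3$ miners, and a miner $i$.
There is a symmetric network of stretch at most $s$ in which, under every rule, not relaying is strictly dominant for $i$ in the relay game.
\end{theorem}

\begin{proof}
Set $\ell_{ij}=1$ and $\ell_{jk}=2s$ for all distinct $j,k\neq i$.
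This network satisfies \eqref{eq:stretch}.
Whatever the other miners choose, $D_{jk}=U_i^{jk}=4$ and $D^-_{jk}=4s$.
The bound \eqref{eq:universal} equals $4(s-2)\sum_{\{j,k\}}\alpha_j\alpha_k>0$.
\end{proof}

The identity \eqref{eq:new-gain} holds at any stretch.
It shows that the triangle rule attains this lower bound on the gain in the network above.

\subsection{The Fork Rate in Equilibrium}

Theorem~\ref{thm:star} concerns one miner, and it leaves open whether a good rule could keep the fork rate near its optimum when $s$ slightly exceeds $2$.
In the worst case, no rule can.

For a given rule, define the \emph{price of anarchy}
\[
P(n,s):=\sup\frac{\mathbb{E}\,\bar f(\bT^R)}{\bar f(\bT^V)}.
\]
The supremum ranges over symmetric networks of $n$ miners with stretch at most $s$, hashrate distributions, and pure or mixed Nash equilibria of the relay game.

\begin{theorem}\label{thm:poa}
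Let $n\geq3$ and $s\geq1$.
\begin{enumerate}
\item[(a)] Every rule has $P(n,s)\leq s^{\lceil\log_2(n-1)\rceil}$.
\item[(b)] The first-seen, random, and last-generated rules have $P(n,s)\geq(n-1)^{\log_2s}$.
\item[(c)] If $s<2$, the triangle rule has $P(n,s)=1$.
\item[(d)] If $s>2$, every rule has $P(n,s)\geq(n-1)^{\log_2s}$.
\end{enumerate}
\end{theorem}

The bounds in (a) and (d) differ by a factor of at most $s$, and they coincide when $n-1$ is a power of two.

\begin{proof}
For (a), consider a path from $j$ to $k$ with at most $2^t$ links.
Splitting it in the middle and applying \eqref{eq:stretch} inductively shows that $\ell_{jk}$ is at most $s^t$ times its length.
Every path has at most $n-1$ links, and $T^R_{jk}\leq\ell_{jk}$.
This proves (a).
Part (c) follows from Theorem~\ref{thm:dominant}(c).

For (b) and (d), put $m:=n-1$ and $p:=1+\log_2s$.
Convexity gives
\begin{align}
(x+y)^p\leq s(x^p+y^p)\qquad(x,y\geq0).
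\label{eq:convex}
\end{align}
Number the miners $0,\dots,m$.
Give each \emph{endpoint}, $0$ and $m$, the share $w:=(1-\mu)/2$.
Divide the remaining share $\mu>0$ equally among the \emph{interior} miners.

Both constructions below have $\ell_{a,a+1}=1$ for all $a$, so that $\bar f(\bT^V)\leq2w^2m+2\mu m$.
Both have an equilibrium with $T^R_{0m}=m^p$, so that $\bar f(\bT^R)\geq2w^2m^p$.
Letting $\mu\to0$ then gives $P(n,s)\geq m^{p-1}=(n-1)^{\log_2s}$.

For (b), take $\ell_{ab}=|a-b|^p$.
The stretch is at most $s$ by \eqref{eq:convex}, and $R=\emptyset$ is an equilibrium by \eqref{eq:old-gain}.

For (d), we modify this network so that each interior miner, relaying alone, reduces the delay between the endpoints by the full factor $s$.
Let $H:=2(m/2)^p=m^p/s$, and define
\[
g(a):=
\begin{cases}
a^p, & a\leq m/2,\\
H-(m-a)^p, & a>m/2.
\end{cases}
\]
Then $g(a)+g(m-a)=H$.
For distinct interior miners $a$ and $b$, set
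\begin{align*}
\ell_{ab}&=|a-b|^p, & \ell_{0m}&=sH,\\
\ell_{0a}&=g(a), & \ell_{am}&=g(m-a).
\end{align*}

\emph{Step 1: bounds on $g$.}
We claim that
\begin{align}
g(b)\leq b^p\leq s\,g(b).
\label{eq:g}
\end{align}
This is immediate for $b\leq m/2$.
Otherwise, let $c:=m-b<b$.
The first inequality follows from $b^p+c^p\geq H$.
For the second, convexity gives
\[
(b+c)^p-b^p\geq(2c)^p-c^p=(2s-1)c^p\geq sc^p.
\]
Hence $b^p\leq m^p-sc^p=s\,g(b)$.

\emph{Step 2: the stretch is at most $s$.}
By the symmetry $a\mapsto m-a$, it suffices to check \eqref{eq:stretch} in the following cases, where $a$ and $b$ are interior.
\begin{itemize}
\item For three interior miners, use \eqref{eq:convex}.
\item For $\{0,m\}$ through $a$, equality holds.
\item For $\{0,b\}$ through $m$, we have $g(b)\leq H\leq\ell_{0m}$.
\item For $\{0,b\}$ through $a\leq m/2$, \eqref{eq:g} and \eqref{eq:convex} give $g(b)\leq b^p\leq s(g(a)+|a-b|^p)$.
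\item For $\{0,b\}$ through $a>m/2$, we have $g(b)\leq H\leq2g(a)\leq s\,g(a)$.
\item For $\{a,b\}$ through $0$, with $a<b$, \eqref{eq:g} gives $(b-a)^p\leq b^p\leq s\,g(b)$.
\end{itemize}

\emph{Step 3: the equilibrium.}
Fix an interior miner $a$, and suppose that no other interior miner relays.
A path that uses the link between the endpoints has length at least $sH$.
Thus, whatever the endpoints choose, $T_{0a}=g(a)$ and $T_{am}=g(m-a)$, and so $U_a^{0m}=2H$.
The round-trip delay between the endpoints is $2H$ if $a$ relays and $2sH$ otherwise.

The pair $\{0,m\}$ therefore contributes $2w^2(s-2)H$ to \eqref{eq:universal}.
The remaining pairs have total weight at most $\mu$, and each has $U_a^{jk}\leq4sH$.
Under every rule, $a$ gains at least
\[
2w^2(s-2)H-4s\mu H
\]
by not relaying.
This is positive for all sufficiently small $\mu$.

Now fix all interior miners at non-relay, and take a Nash equilibrium of the remaining finite game between the endpoints.
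No interior miner wishes to deviate, so this is an equilibrium of the whole game.
It has $T^R_{0m}=sH=m^p$, as required.
\end{proof}

\subsection{Design Implications}

For $1<s<2$, the choice of tie-breaking rule matters greatly.
The three established rules admit equilibria whose fork rate exceeds the optimum by a power of $n$.
The triangle rule removes all of these equilibria and preserves the first-seen rewards of full relay.

For $s>2$, even complete information cannot improve the worst-case ratio by more than a factor of $s$.
A better worst-case guarantee in this game requires another instrument.
One is to pay for forwarding.
Another is to add direct links or non-mining relays until the stretch falls below $2$.
Under the established rules, the same infrastructure would have to bring the stretch down to $1$ to guarantee that refusing to relay is harmless.

\section{Limitations}

First, the positive results assume persistent identities.
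Pools commonly label their blocks, but Bitcoin does not enforce these labels, and we do not analyze miners who split or change them.

Second, we consider deviations by one miner at a time, and we do not cover selfish mining.
Theorem~\ref{thm:joint} treats constant, uniform inbound and outbound delays, and Theorem~\ref{thm:poisson} treats forwarding strategies only.
By Proposition~\ref{prop:selective}, source-dependent inbound delays can be profitable under the triangle rule.

Third, the base delays and hashrates are fixed, and Theorem~\ref{thm:poisson} is a long-run statement whose constants depend on them.
Forks are rare in present-day Bitcoin, so the counts in \eqref{eq:count} would converge slowly there.

Fourth, Theorem~\ref{thm:poa}(d) concerns the worst equilibrium of the two-choice relay game, and its construction has two large miners.
We have not determined the best price of anarchy at $s=2$, or in the game where every miner chooses an arbitrary forwarding delay.

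\section{Conclusion}

In the first-order model with identifiable miners, tie-breaking can make block relay dominant on all networks of stretch at most $s$ if and only if $s\leq2$.
For symmetric delays, counting past blocks and forks suffices to remove the first-order gain from every forwarding deviation, and some memory is necessary.
At the same threshold, the best price of anarchy of the relay game jumps from $1$ to order $n^{\log_2s}$.

\appendix[Proof of Theorem~\ref{thm:poisson}]

Write $\bT=\bT^R$ and $\bT^-=\bT^{R\setminus\{i\}}$.
Constants in $O(\cdot)$ depend only on the hashrates, the base delays, and $\kappa$.
Terms $o(\cdot)$ refer to almost sure limits with $T$ fixed.

\subsection{Clusters of Blocks}

Let $\Delta:=\max_{j\neq k}\ell_{jk}$.
Every block reaches every miner within time $\Delta$, whatever is forwarded.
Split the sequence of blocks into \emph{clusters} at each gap longer than $\Delta$.
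The cluster sizes are independent, and a size exceeds $z$ with probability $\eta^z$, where $\eta:=1-\exp(-\Delta/T)=O(1/T)$.

When a cluster begins, every miner knows all earlier blocks.
Each block of the cluster is therefore higher than all blocks of earlier clusters, and the first raises the maximum height by one.
Assign the cluster to the epoch containing the height of its first block.
This assignment is determined by the earlier clusters.
At the start of a cluster of epoch $e+1$, the counts for epoch $e$ are final and known to every miner.

Call a cluster \emph{irregular} if it has at least three blocks, or if it has two blocks and the next cluster has at least two.
The expected number of blocks in irregular clusters, per cluster, is $O(T^{-2})$.
Call a cluster a \emph{$\{j,k\}$-fork} if it consists of two blocks of equal height, produced by $j$ and $k$.

A regular cluster that is not a fork ends with a unique highest block, which descends from any other block of the cluster.
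All later blocks extend it, so the cluster contains no stale block.
A regular fork is followed by a single-block cluster.
Exactly one of its blocks is stale, namely the one that the next producer did not choose.

\subsection{Conditional Probabilities}

Let $\mathcal F_c$ contain the random seed of miner $i$ and the history up to the instant at which cluster $c$ begins, excluding the producer of its first block.
Let $\tau_{jk}(c)$ be the time that this block would need to reach $k$ if its producer were $j$ and no further block were generated in the meantime.
The matrix $\tau(c)$ is $\mathcal F_c$-measurable and satisfies $\bT\leq\tau(c)\leq\bT^-$.

The strategy of $i$ cannot anticipate the next block.
If $j$ produces the first block and $k\neq j$ produces the second a time $x$ later, their heights are thus equal exactly when $x<\tau_{jk}(c)$.
Consequently,
\begin{align}
&\Pr[c\text{ is a }\{j,k\}\text{-fork}\mid\mathcal F_c]\nonumber\\
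&\quad=\alpha_j\alpha_k\frac{\tau_{jk}(c)+\tau_{kj}(c)}{T}+O(T^{-2}).
\label{eq:app-fork}
\end{align}

In an $\{i,j\}$-fork, the forwarding strategy of $i$ cannot change which block a bystander $k$ receives first.
To see this, place the generation of $i$'s block at time $0$ and that of $j$'s block at time $x\in(-T_{ji},T_{ij})$.
The former reaches $k$ at time $T_{ik}$.
If $i$ is not pivotal for $(j,k)$, the latter arrives at time $x+T_{jk}$ under every strategy.
If $i$ is pivotal, it arrives no earlier than $x+T_{ji}+T_{ik}>T_{ik}$.

Let $\hat\lambda_{ijk}$ be the value of \eqref{eq:triangle} obtained from $\lambda^{\FS}_{ijk}(\bT)$ and the switching probabilities in force during cluster $c$.
A regular $\{i,j\}$-fork at offset $x$ has conditional density $\alpha_i\alpha_j/T+O(T^{-2})$.
The next producer is independent of the bystanders' choices.
Hence
\begin{align}
&\Pr[c\text{ is a regular fork lost by }i\mid\mathcal F_c]\nonumber\\
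&\quad=\frac{\alpha_i}{T}\sum_{j\neq i}\alpha_j
\Bigl(\alpha_jD_{ij}+\sum_{k\neq i,j}\alpha_k\hat\lambda_{ijk}\Bigr)+O(T^{-2}).
\label{eq:app-loss}
\end{align}

\subsection{Counts in One Epoch}

Epoch $e$ has $c_e\leq e$ clusters.
The events in \eqref{eq:app-fork} and \eqref{eq:app-loss}, and the event that a given miner starts cluster $c$, are $\mathcal F_{c+2}$-measurable.
Apply the Azuma--Hoeffding inequality separately to the even and the odd clusters of the epoch.
For each of these events, the number of occurrences differs from the sum of its conditional probabilities by more than $e^{2/3}$ with probability $\exp(-\Omega(e^{1/3}))$.
By the Borel--Cantelli lemma, all these differences are $o(e)$.

The index of the first cluster assigned to epoch $e$ or later is determined by the preceding clusters.
The next $e+1$ cluster sizes are therefore independent and geometric.
Chernoff bounds, again applied to even and odd clusters, and the Borel--Cantelli lemma give three further estimates.
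\begin{itemize}
\item The irregular clusters of epoch $e$ contain $O(e/T^2)+o(e)$ blocks.
\item The clusters of epoch $e$ contain $c_e+O(e/T)+o(e)$ blocks in total.
\item Every cluster of the first $e$ epochs has size $o(e)$.
\end{itemize}
The last estimate makes clusters that cross an epoch boundary negligible.
Since every height of the epoch has a block, $c_e=e(1+O(1/T))+o(e)$.

Let $\bT^{(e)}$ be the average of $\tau(c)$ over the clusters of epoch $e$.
It satisfies \eqref{eq:between}.
Almost surely, for all sufficiently large $e$, the $o(e)$ terms are absorbed by the other error terms, and
\begin{align*}
b_j(e)&=e\bigl(\alpha_j+O(1/T)\bigr),\\
N_{jk}(e)&=e\bigl(\alpha_j\alpha_kD^{(e)}_{jk}/T+O(T^{-2})\bigr).
\end{align*}

Every round-trip delay lies between $2\min_{j\neq k}\ell_{jk}$ and $2\Delta$.
For $T\geq T_0$, each ratio \eqref{eq:count} is therefore within $O(1/T)$ of the ratio in \eqref{eq:q} evaluated at $\bT^{(e)}$.
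The switching probability is a $\kappa$-Lipschitz function of this ratio.
Together with \eqref{eq:fs-same}, this gives
\[
\hat\lambda_{ijk}=\lambda_{ijk}(\bT^{(e)})+O(1/T)
\]
throughout epoch $e+1$.

\subsection{The Long-Run Reward}

By \eqref{eq:app-fork}, for large $e$ the number of stale blocks in the clusters of epoch $e$ is
\[
e\bigl(\bar f(\bT^{(e)})/T+O(T^{-2})\bigr).
\]
By \eqref{eq:app-loss} and \eqref{eq:loss}, the number of stale blocks of miner $i$ in the clusters of epoch $e+1$ is
\[
e\bigl(\alpha_iL_i(\bT^{(e)})/T+O(T^{-2})\bigr).
\]

Suppose that $E$ epochs are complete at time $t$.
Let $\langle\cdot\rangle$ denote the average over $e\leq E$ with weights proportional to $e$, omitting the finitely many epochs for which the estimates above fail.
The total number of blocks is $(1+O(1/T)+o(1))E^2/2$.
By the strong law of large numbers, a fraction $\alpha_i+o(1)$ of them belongs to $i$.
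The omitted epochs and the latest two epochs contribute $o(E^2)$ blocks.
The share of $i$ in a longest chain is thus
\[
\alpha_i\,\frac{1-\langle L_i(\bT^{(e)})\rangle/T}{1-\langle\bar f(\bT^{(e)})\rangle/T}+O(T^{-2})+o(1).
\]
Using \eqref{eq:master}, we obtain
\[
\MPR_t(i)=\frac{\langle M_i(\bT^{(e)})\rangle}{T}+O(T^{-2})+o(1).
\]
Theorem~\ref{thm:dominant}(a) gives $M_i(\bT^{(e)})\leq M_i(\bT)$ for every $e$, which proves the upper bound.
If $i$ relays immediately, then $\bT^{(e)}=\bT$ for every $e$, which proves the lower bound.\hfill$\square$

\end{document}
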